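# A Short Proof of External Stability in Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Gutiérrez, Miglierina, Molho and Novo proved an external stability theorem for set optimization problems ordered by a solid convex cone. If the objective map is lower Hausdorff continuous and the feasible sets converge in the lower Kuratowski-Painlevé sense, then a compact feasible value is weakly minimal whenever it is the Hausdorff limit of weakly minimal values of the perturbed problems, each having a weakly minimal point. We prove this theorem in a few lines by inserting a finite set between two strictly ordered sets. The proof needs only lower semicontinuity of the objective map, and it makes the assumption on weakly minimal points unnecessary.

**Keywords** Set optimization · Lower set relation · Weak minimality · External stability · Set-convergence

**Mathematics Subject Classification (2010)** 49J53 · 90C31

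## 1 Introduction

In set optimization, as proposed by Kuroiwa [1], the values of a set-valued objective map are compared through an order relation between sets. A basic question is whether optimal values of perturbed problems can converge to a value that is not optimal for the limit problem.

The main answer is Theorem 3.1 of Gutiérrez, Miglierina, Molho and Novo [2]. It concerns a solid ordering cone, a lower Hausdorff continuous objective map and feasible sets converging in the lower Kuratowski-Painlevé sense. It states that a compact feasible value $B$ is weakly $l$-minimal if it is the Hausdorff limit of weakly $l$-minimal values $B_n$ of the perturbed problems, provided that each $B_n$ has a weakly minimal point. The proof combines distance estimates with a characterization of weak $l$-minimality due to Hernández and Rodríguez-Marín [3].

Related stability questions are studied in [4–7] and, recently, through scalarization, in [8]. The usual tools in this area are the extraction of convergent subsequences and the continuity of scalarizing functions.

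The proof given here uses none of these tools. If a set lies strictly below a compact set, then a finite set fits strictly between them, and both strict inequalities survive small perturbations. Weak minimality would then place the finite set strictly below itself, which is impossible. Lower semicontinuity of the objective map is enough for this argument, and the sets $B_n$ need not have weakly minimal points.

Both ingredients are classical in other fields. Interpolating a finite set between a compact set and an open upper set is a standard device of domain theory (see [9,10]). Playing a finite subcover against the absence of cycles is the method by which Bergstrom [11] and Walker [12] obtain maximal elements. Our contribution is to apply these ideas to the theorem of [2].

Section 2 fixes the notation. Section 3 contains the proof and compares it with the other approaches. For completeness, Section 4 gives condensed proofs of the two internal stability theorems of [2], with no claim of novelty.

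## 2 Preliminaries and Notations

Throughout, $X$ is a metric space, $Y$ is a real normed space, and $K\subset Y$ is a closed convex cone with $\{0\}\neq K\neq Y$. We write $P:=\operatorname{int}K$. Sequences only need to be defined for large indices.

### 2.1 Set-Convergences

For a sequence of sets $\{A_n\}$, the set $\operatorname{Li}A_n$ consists of the limits, and $\operatorname{Ls}A_n$ of the cluster points, of sequences with $a_n\in A_n$. Kuratowski-Painlevé convergence $A_n\xrightarrow{K}A$ means $\operatorname{Ls}A_n\subset A\subset\operatorname{Li}A_n$. Its lower part is the inclusion $A\subset\operatorname{Li}A_n$.

Let $e(B,C):=\sup_{b\in B}d(b,C)$. Hausdorff convergence of $B_n$ to $B$ consists of the upper part $e(B_n,B)\to0$ and the lower part $e(B,B_n)\to0$. An open set containing a compact set $B$ also contains an $\varepsilon$-neighbourhood of $B$. Hence it contains $B_n$ for large $n$ whenever $e(B_n,B)\to0$.

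### 2.2 Continuity Notions for Set-Valued Functions

A map $F:X\rightrightarrows Y$ is called:

1. *lower semicontinuous* if, for each $a\in X$, every open set that meets $F(a)$ also meets $F(x)$ for all $x$ near $a$;
2. *lower Hausdorff continuous* if, for each $a\in X$ and each neighbourhood $W$ of $0$, one has $F(a)\subset F(x)+W$ for all $x$ near $a$;
3. *$K$-lower Hausdorff continuous* if the same holds with $W+K$ in place of $W$.

The second property implies the first. Indeed, if $Q$ is open and $c\in F(a)\cap Q$, then $W:=c-Q$ is a neighbourhood of $0$, and $c\in F(x)+W$ says that $F(x)$ meets $Q$.

For $A\subset X$, we put $\mathcal F_A:=\{F(a):a\in A,\ F(a)\neq\emptyset\}$.

### 2.3 $l$-Minimality Notions in Set Optimization

For nonempty sets $B,C\subset Y$, define
$$C\lesssim^l B\iff B\subset C+K,\qquad\qquad C<^l B\iff B\subset C+P .$$
We write $C\sim^l B$ when $C\lesssim^l B$ and $B\lesssim^l C$.

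Let $\mathcal G$ be a family of nonempty subsets of $Y$ and let $B\in\mathcal G$.

- $B\in l\text{-Min}(\mathcal G)$ means that $C\in\mathcal G$ and $C\lesssim^l B$ imply $B\lesssim^l C$.
- When $P\neq\emptyset$, $B\in l\text{-WMin}(\mathcal G)$ means that $C\in\mathcal G$ and $C<^l B$ imply $B<^l C$.

The family $\mathcal G$ has the *$l$-domination property* if each member lies above an $l$-minimal member with respect to $\lesssim^l$. The set of weakly minimal points of $B$ is $\operatorname{WMin}(B):=B\setminus(B+P)$.

Since $K$ is a convex cone different from $Y$, we have
$$P+P=P,\qquad 0\notin P. \tag{1}$$
In particular, $<^l$ is transitive. Moreover,
$$\text{no nonempty finite set } M \text{ satisfies } M<^l M. \tag{2}$$
Indeed, by (1), the relation $y-z\in P$ is a strict partial order on $Y$. So $M$ has a minimal element, and this element is not in $M+P$.

## 3 External Stability

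In this section $P\neq\emptyset$. The following statement contains [2, Theorem 3.1].

**Theorem 3.1** *Let $A$ and $A_n$ be nonempty subsets of $X$, and assume that:*

1. *$F$ is lower semicontinuous;*
2. *$A\subset\operatorname{Li}A_n$.*

*Let $B_n\in l\text{-WMin}(\mathcal F_{A_n})$ and $e(B_n,B)\to0$, where $B\in\mathcal F_A$ is compact. Then no $C\in\mathcal F_A$ satisfies $C<^l B$. In particular, $B\in l\text{-WMin}(\mathcal F_A)$.*

*Proof* Suppose that $B\subset F(a)+P$ for some $a\in A$, and take $a_n\in A_n$ with $a_n\to a$. Since $P=P+P$, the open sets $y+P$, with $y\in F(a)+P$, cover the compact set $B$. Hence there is a nonempty finite set $M\subset F(a)+P$ with $B\subset M+P$.

For large $n$, the open set $M+P$ contains $B_n$. Also, each of the finitely many open sets $y-P$, with $y\in M$, meets $F(a)$, and so it meets $F(a_n)$ for large $n$. Thus, for large $n$,
$$F(a_n)<^l M<^l B_n .$$
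The weak $l$-minimality of $B_n$ now gives $B_n<^l F(a_n)$. By transitivity $M<^l M$, contrary to (2). □

The theorem of [2] assumes in addition that $F$ is lower Hausdorff continuous and that $\operatorname{WMin}(B_n)\neq\emptyset$ for all $n$. By Section 2.2, it is a special case of Theorem 3.1. Only one half of each set-convergence was used, so fully convergent sequences are covered as well.

Both additional assumptions fail in the next example.

*Example 3.1* Let $X=Y:=\mathbb R$, $K:=\mathbb R_+$, $A:=[0,1]$, $A_n:=[1/(n+1),1]$, and
$$F(x):=\begin{cases}\{0\}, & x\le0,\\ \,]0,\,x/(1-x)[\,, & 0<x<1,\\ \,]0,\infty[\,, & x\ge1.\end{cases}$$
The map $F$ is lower semicontinuous. It is not lower Hausdorff continuous at $1$, because $F(1)$ is unbounded while $F(x)$ is bounded for $x<1$.

Put $B_n:=F(1/(n+1))=\,]0,1/n[$ and $B:=F(0)=\{0\}$. For every $x\in A_n$ we have $F(x)+P=\,]0,\infty[$, so any two members of $\mathcal F_{A_n}$ are strictly below each other. Therefore $B_n\in l\text{-WMin}(\mathcal F_{A_n})$, although $\operatorname{WMin}(B_n)=\emptyset$. Since $A=\operatorname{Li}A_n$ and $e(B_n,B)=1/n$, Theorem 3.1 applies.

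The compactness of $B$, on the other hand, cannot simply be omitted; see [2, Example 3.1].

*Remark 3.1* We compare the proof above with three other routes.

1. **Distance estimates.** The proof in [2] approximates a set $C<^l B$ by sets $C_n$ in the lower Hausdorff sense, and fixes the gap between $B$ and the complement of $C+P$. A second argument by contradiction, using a subsequence and a chain of distance estimates, yields $C_n<^l B_n$. The proof ends with [3, Lemma 2.6]: a weakly $l$-minimal set that has a weakly minimal point has no member of the family strictly below it.

2. **Subsequences.** The standard sequential argument starts from the same lemma to select points $b_n\in B_n\setminus(F(a_n)+P)$. It extracts a subsequence converging to some $b\in B$, approximates each $c\in F(a)$ by points $c_n\in F(a_n)$, and passes to the limit in $b_n-c_n\notin P$. Lower semicontinuity suffices here too. However, the first step relies on $\operatorname{WMin}(B_n)\neq\emptyset$, and in Example 3.1 no such points $b_n$ exist.

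3. **Scalarization.** One can express $<^l$ by the sign of a Gerstewitz-type function of two sets, and then use the continuity of that function. Both facts need separate proofs; see [8, Lemmas 2.3 and 2.8] for recent versions under cone compactness and cone continuity assumptions.

In the proof of Theorem 3.1, a single finite subcover does all this work. The set $M$ transfers the strict inequality to the perturbed problem, and its finiteness supplies the contradiction. No estimate, subsequence, scalarization or characterization of weak $l$-minimality is needed.

We have not consulted the full texts of [4–7]. We therefore claim no priority for the weakening of the hypotheses, which is a by-product of the proof.

## 4 Internal Stability

The next two results are Theorems 4.1 and 4.2 of [2], and the proofs are the arguments of that paper in compressed form. Here $P$ may be empty. We use the immediate fact that a member of a family is $l$-minimal as soon as it is $\sim^l$-equivalent to an $l$-minimal member. The conclusion of the first result holds along a subsequence, which we make explicit in the notation.

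**Theorem 4.1** *Assume that:*

1. *$F$ is lower semicontinuous;*
2. *$A\subset\operatorname{Li}A_n$;*
3. *every $\mathcal F_{A_n}$ has the $l$-domination property;*
4. *whenever $H_n\in\mathcal F_{A_n}$, $H\in\mathcal F_A$, $H\subset\operatorname{Li}H_n$, $W_n\in l\text{-Min}(\mathcal F_{A_n})$ and $W_n\lesssim^l H_n$, some subsequence $\{W_{n_j}\}$ has relatively compact union and satisfies $W_{n_j}\xrightarrow{K}W$ for some $W\in\mathcal F_A$.*

*Then, for every $B\in l\text{-Min}(\mathcal F_A)$, there are indices $n_1<n_2<\cdots$ and sets $B_j\in l\text{-Min}(\mathcal F_{A_{n_j}})$, $C\in l\text{-Min}(\mathcal F_A)$ such that $C\sim^l B$ and $B_j\xrightarrow{K}C$.*

*Proof* Write $B=F(a)$ with $a\in A$, and take $a_n\in A_n$ with $a_n\to a$. Then $B\subset\operatorname{Li}F(a_n)$. Choose $W_n\in l\text{-Min}(\mathcal F_{A_n})$ with $F(a_n)\subset W_n+K$, and let $\{W_{n_j}\}$ and $W$ be given by Assumption 4.

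Each $b\in B$ is a limit of points $w_j+k_j$, with $w_j\in W_{n_j}$ and $k_j\in K$. The sequence $\{w_j\}$ has a cluster point $w\in W$, and $b-w\in K$ because $K$ is closed. Thus $W\lesssim^l B$, and so $W\sim^l B$. Take $C:=W$ and $B_j:=W_{n_j}$. □

**Theorem 4.2** *Assume that:*

1. *$F$ is $K$-lower Hausdorff continuous;*
2. *$A\subset\operatorname{Li}A_n$;*
3. *every $\mathcal F_{A_n}$ has the $l$-domination property;*
4. *$\mathcal F_A$ and every $\mathcal F_{A_n}$ are closed under the operation $G\mapsto G+K$.*

*Then, for every $B\in l\text{-Min}(\mathcal F_A)$, there are sets $B_n\in l\text{-Min}(\mathcal F_{A_n})$ and $C\in l\text{-Min}(\mathcal F_A)$ such that $C\sim^l B$ and $e(C,B_n)\to0$.*

*Proof* Choose $a$, $a_n$ and $W_n$ as in the previous proof; the sets $F(a_n)$ are eventually nonempty by Assumption 1. Put $C:=B+K$ and $B_n:=W_n+K$. These sets belong to the respective families and are equivalent to $B$ and $W_n$, so they are $l$-minimal. Since $F(a_n)+K\subset B_n=B_n+K$, we obtain
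$$e(C,B_n)\le e(B,B_n)\le e(B,F(a_n)+K)\to0 .\qquad\square$$

## 5 Conclusions

The external stability theorem of [2] follows from one application of compactness and the fact that a finite ordered set has a minimal element. For a solid cone, a compact limit value and lower Kuratowski-Painlevé convergent feasible sets, the proof requires only lower semicontinuity of the objective map and upper Hausdorff convergence of the perturbed weakly $l$-minimal values. These values need not be closed or have weakly minimal points.
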